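\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Batching Algorithm for Oracle-based Two-stage Robust Optimization with Uncertain Covering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two-stage robust problems with $n$ binary variables per stage, nonnegative linear costs, and $m$ monotone (covering) constraints whose right-hand side lies in a compact set $\U$. The constraints are accessed through an oracle which solves the deterministic problem for any given right-hand side and costs. For every $\U$, we determine the best approximation ratio in this model up to a factor of two. It is governed by an integer $\beta(\U)$: fewer than $\beta(\U)$ non-adaptive oracle calls give the ratio $\beta(\U)-1$, while any fixed ratio below $\beta(\U)/2$ requires $\exp(\Omega(\sqrt n))$ calls, even with randomization. Using stable committees from social choice, we show that $\beta(\U)=O(\sqrt m\log m)$ for all $\U$, and we give a polytope attaining this order. The worst case over $0/1$ sets is $\Theta(\sqrt{m\log m})$, and we find the order of $\beta$ for budgeted sets with any integer budget. The algorithm groups scenarios into batches that depend only on $\U$. We construct batches meeting these bounds in polynomial time for budgeted sets and for $0/1$ sets with a linear optimization oracle; for general $\U$ we prove their existence.
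\end{abstract}

\section{Introduction}
In many planning problems some resources are bought in advance and the rest once the demand is known. Two-stage robust optimization minimizes the total cost in the worst case over a set of scenarios \citep{bental2004}. We consider problems with uncertain covering constraints,
\begin{equation}\label{eq:2RO}\tag{2RO}
\min_{x\in\{0,1\}^n}\ \max_{h\in\U}\ \min_{y\in\{0,1\}^n}\left\{c^\top x+d^\top y:\ g(x,y)\ge h\right\},
\end{equation}
where $c,d\ge0$, the uncertainty set $\U\subset\R^m$ is nonempty and compact, and $g:\{0,1\}^{2n}\to\R^m$ is nondecreasing in every variable. Nothing else is assumed about $g$, and $\U$ need not be convex. Three families of problems illustrate this form.

\paragraph*{Demand-robust Combinatorial Optimization.}
There are $m$ potential clients, and $g_j(x,y)\in\{0,1\}$ indicates whether the items bought in the two stages serve client $j$. For instance, they may have to connect a terminal to a root or separate a pair of vertices. A scenario $h\in\{0,1\}^m$ lists the clients who appear \citep{dhamdhere2005,feige2007}. The cost vectors of the two stages may be unrelated.

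\paragraph*{Network Design with Uncertain Requirements.}
Here $g_j(x,y)$ is the edge connectivity, or the maximum flow value, between the $j$-th pair of vertices in the installed network. The required levels $h$ range over a polyhedron, an ellipsoid or a set of past observations.

\paragraph*{Covering Integer Programs.}
The choice $g(x,y)=Ax+By$ with nonnegative matrices $A,B$ gives the binary counterpart of the covering problems used to analyze affine policies \citep{bertsimas2012}.

\medskip
In each case the deterministic problem
\begin{equation}\label{eq:D}\tag{D}
\min_{x,y\in\{0,1\}^n}\left\{\tilde c^\top x+\tilde d^\top y:\ g(x,y)\ge\tilde h\right\}
\end{equation}
is far better understood than \eqref{eq:2RO}. An \emph{oracle-based algorithm} knows $c$, $d$ and $\U$, and accesses $g$ through a routine which solves \eqref{eq:D} for given $\tilde c,\tilde d,\tilde h$. The vector $\tilde h$ may lie outside $\U$. In the examples this only means more clients or higher requirements.

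\citet{besancon2024} close their study of single-stage problems by asking for oracle-based algorithms for two-stage problems that are more direct than branch-and-bound, in particular under constraint uncertainty. We answer this question for \eqref{eq:2RO}, with the following contributions.
\begin{itemize}
\item We give a direct algorithm which solves one deterministic problem per \emph{batch} of scenarios. With the best batches, its approximation ratio is at most $\beta(\U)-1$, for a combinatorial parameter $\beta(\U)$ defined below.
\item For every $\U$, we prove that a fixed ratio below $\beta(\U)/2$ requires $\exp(\Omega(\sqrt n))$ oracle calls. Hence batching is optimal within a factor of two, separately for each uncertainty set.
\item We show that $\beta(\U)=O(\sqrt m\log m)$ for every $\U$ and that this is tight. We also give tight bounds and polynomial-time constructions for $0/1$ sets with a linear optimization oracle and for budgeted sets; see Table~\ref{tab:overview}.
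\item We show that monotonicity cannot be dropped. After adding one certain cardinality constraint, even finding a feasible first-stage solution can require $\exp(\Omega(\sqrt n))$ calls.
\end{itemize}

\subsection{Preliminaries}
\subsubsection{Notation and Definitions}
We write $[m]=\{1,\dots,m\}$ and $\bigvee B$ for the componentwise maximum of a finite set of vectors $B$. The objective value of a first-stage solution $x$ in \eqref{eq:2RO} is $f(x)$, with $f(x)=\infty$ if some scenario has no feasible recourse. The optimal value $f^*$ is assumed to be finite. An oracle is \emph{$\sigma$-approximate} if it returns a feasible solution of \eqref{eq:D} with at most $\sigma$ times the optimal cost.

A \emph{batch} is a nonempty finite subset of $\U$. A list of batches $B_1,\dots,B_p$ is a \emph{plan} if for every $h\in\U$ there is a nonempty index set $I\subseteq[p]$ with
\[
h\le\bigvee\Big(\bigcup_{i\in I}B_i\Big).
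\]
We then say that $I$ \emph{covers} $h$, at \emph{price} $\sum_{i\in I}|B_i|$. The \emph{load} $L$ of the plan is the smallest number such that every scenario can be covered at price at most $L$. We define
\[
\beta(\U):=\min\{p+L:\ \text{there is a plan with $p$ batches and load $L$}\}.
\]
One batch containing a maximizer of each coordinate is a plan, so $2\le\beta(\U)\le m+1$. Moreover, $\beta(\U)=2$ if and only if $\U$ has a componentwise greatest element.

\subsubsection{Stable Committees}
In committee selection, voters rank candidates. A committee is approximately stable if there is no candidate whom many voters prefer to all of its members. \citet{cheng2020} constructed stable lotteries over committees, and \citet{jiang2020} rounded them to a single committee with a constant loss; see \citet{charikar2025} for better constants. We apply this result with the constraints as voters and the scenarios as candidates. It allows us to handle real right-hand sides without any assumption on how $g$ scales.

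\subsubsection{Oracle-based and Two-stage Robust Optimization}
For single-stage problems with uncertain objective, \citet{bertsimas2003} solve the binary problem under budgeted uncertainty with $n+1$ oracle calls. \citet{buchheim2020} rules out exact oracle-polynomial algorithms for general scenario lists. For convex feasible regions, \citet{besancon2024} reach additive error $\varepsilon$ with $O(\varepsilon^{-2})$ calls by smoothing and Frank-Wolfe. \citet{bental2015} treat single-stage convex problems with uncertain constraints.

For two-stage binary problems with uncertain objective, \citet{kammerling2020} use the oracle to compute bounds inside branch-and-bound. Under constraint uncertainty, the standard method is column-and-constraint generation \citep{zeng2013}. It needs a master problem with many scenarios and an adversarial problem, and neither is an instance of \eqref{eq:D}. The complexity of explicitly given problems is studied in \citet{poss2026}.

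The closest approximation results need more structure than we assume. For linear constraints and continuous variables, affine policies have ratio $O(\sqrt m)$ \citep{bertsimas2012}, and better ratios under budgeted uncertainty \citep{elhousni2021}. \citet{bental2020} obtain guarantees in that setting by replacing $\U$ with a dominating simplex. These arguments take convex combinations of solutions. For discrete problems, \citet{feige2007} and \citet{gupta2014} obtain constant or polylogarithmic ratios for specific covering problems. The general reduction of \citet{gupta2016} handles matroid and knapsack uncertainty sets, but requires an online algorithm for the covering problem and proportional costs in the two stages. We know of no earlier ratio $o(m)$ for general problems of the form \eqref{eq:2RO}, and of no earlier oracle lower bound for them.

\begin{table}[h]
\centering
\begin{tabular}{l|ll}
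Uncertainty set & Best ratio & Plan\\ \hline
budgeted, $\Gamma\ge\sqrt m$ & $\Theta(m/\Gamma)$ & explicit\\
discrete budgeted, $\Gamma\le\sqrt m$ & $\Theta(\sqrt m)$ & explicit\\
continuous budgeted, $\Gamma\le\sqrt m$ & $\Theta\big(\sqrt{m\log(2m/\Gamma^2)}\big)$ & explicit\\
worst $\U\subseteq\{0,1\}^m$ & $\Theta(\sqrt{m\log m})$ & greedy\\
worst compact $\U\subset\R^m$ & $\Theta(\sqrt m\log m)$ & existence
\end{tabular}
\caption{Best approximation ratio for \eqref{eq:2RO} with polynomially many oracle calls, as proved in this paper. The budget $\Gamma\in[m]$ is an integer.}
\label{tab:overview}
\end{table}

\subsection{Relation between Two Simple Algorithms}
Let $\U$ consist of the $m$ unit vectors. One may solve a single deterministic problem in which all constraints are active. Its recourse can then cost as much as $m$ optimal recourses. Alternatively, one may solve each scenario separately and buy all first-stage solutions. The first stage can then be paid for $m$ times.

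These methods correspond to the plans with $(p,L)=(1,m)$ and $(p,L)=(m,1)$. Batches of about $\sqrt m$ scenarios balance the two losses. For general $\U$, one scenario may need several batches, and the task is to keep their total size small.

\section{Oracle Algorithms for Two-stage Robust Optimization via Batching}
We first show how a plan yields an algorithm. We then construct plans for arbitrary, binary and budgeted uncertainty sets.

\subsection{Scenario Batching}
Algorithm~\ref{alg:batch} makes one oracle call per batch, with the second-stage costs divided by the size of the batch. The calls are independent of each other, and no further call is needed once the scenario is revealed.

\begin{algorithm}[h]
\KwData{Oracle for \eqref{eq:D}, costs $c,d$, plan $B_1,\dots,B_p$ with load $L$}
\For{$i\in1\dots p$}{
$(x^i,y^i)\gets$ oracle solution for $\tilde c=c$, $\ \tilde d=d/|B_i|$, $\ \tilde h=\bigvee B_i$\;
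}
$\bar x\gets\bigvee\{x^1,\dots,x^p\}$\;
$\lambda\gets\max_i\,(c^\top x^i+d^\top y^i/|B_i|)$\;
\Return $\bar x$ and the policy $y(h)=\bigvee\{y^i:i\in I\}$, where $I$ covers $h$ at price at most $L$
\caption{Scenario batching}
\label{alg:batch}
\end{algorithm}

\begin{theorem}\label{thm:batch}
With a $\sigma$-approximate oracle, Algorithm~\ref{alg:batch} returns a feasible policy, and
\[
f(\bar x)\le(p+L-1)\,\lambda,\qquad \lambda\le\sigma f^*.
\]
In particular, fewer than $\beta(\U)$ exact oracle calls give the ratio $\beta(\U)-1$.
\end{theorem}
\begin{proof}
Let $x^*$ be optimal and let $Q=f^*-c^\top x^*$. Every $h\in B_i$ has a recourse $y^h$ with $g(x^*,y^h)\ge h$ and $d^\top y^h\le Q$. By monotonicity, $y=\bigvee\{y^h:h\in B_i\}$ satisfies $g(x^*,y)\ge\bigvee B_i$, and $d^\top y\le|B_i|Q$. The $i$-th deterministic problem is thus feasible, with optimal value at most $c^\top x^*+Q=f^*$. This proves $\lambda\le\sigma f^*$.

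Now let $I$ cover $h\in\U$ at price at most $L$. For each $i\in I$ we have $g(\bar x,y(h))\ge g(x^i,y^i)\ge\bigvee B_i$, so $g(\bar x,y(h))\ge h$. The cost satisfies
\begin{align*}
c^\top\bar x+d^\top y(h)&\le\sum_{i\notin I}c^\top x^i+\sum_{i\in I}\big(c^\top x^i+d^\top y^i\big)\\
&\le(p-|I|)\lambda+\sum_{i\in I}|B_i|\lambda\le(p+L-1)\lambda.\qedhere
\end{align*}
\end{proof}

The number $\lambda/\sigma$ is a lower bound on $f^*$, so the algorithm certifies its own ratio. The proof also applies to nonnegative integer or continuous variables, provided the minima are attained.

\subsection{Plans for Arbitrary Uncertainty Sets}
We say that $h$ \emph{exceeds} a finite set $C\subseteq\U$ in coordinate $j$ if $h_j>(\bigvee C)_j$. For finite $\U$, the next lemma is due to \citet{jiang2020}, up to the constants. We include their argument and extend it to compact sets.

\begin{lemma}\label{lem:committee}
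For every integer $K\ge1$ there is a nonempty set $C\subseteq\U$ with $|C|\le4K$ which every $h\in\U$ exceeds in at most $6m/K$ coordinates.
\end{lemma}
\begin{proof}
Assume first that $\U$ is finite. Fix $J\subseteq[m]$ and an integer $k\ge1$. Among $k+1$ independent samples from any distribution on $\U$, at most one is strictly larger than all others in coordinate $j$. By symmetry, the last sample exceeds the first $k$ in at most $|J|/(k+1)$ coordinates of $J$ in expectation. By the minimax theorem, there is therefore a random $k$-tuple of scenarios, with componentwise maximum $v$, such that
\[
\E\,|\{j\in J:h_j>v_j\}|\le\frac{|J|}{k+1}\qquad\text{for all }h\in\U.
\]
Let $\theta_j$ be a median of $v_j$. If $h_j>\theta_j$, then $h_j>v_j$ with probability at least $1/2$. Hence every $h$ satisfies $h_j>\theta_j$ for at most $2|J|/(k+1)$ indices $j\in J$. Moreover, $v_j\ge\theta_j$ with probability at least $1/2$, so some tuple satisfies $v_j\ge\theta_j$ for at least half of $J$. Call these coordinates \emph{settled}. Every scenario exceeds this tuple in at most $2|J|/(k+1)$ settled coordinates.

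Start with $J_0=[m]$. In round $t=0,1,\dots$, apply this step to $J_t$ with $k_t=\lfloor K(3/4)^t\rfloor$, add the tuple to $C$, and let $J_{t+1}$ be the unsettled part of $J_t$. Stop when $k_t=0$. Then $|C|\le\sum_tk_t\le4K$ and $|J_t|\le m2^{-t}$. Round $t$ accounts for at most $2|J_t|/(k_t+1)$ coordinates in which a given $h$ exceeds $C$. The same expression bounds the number of coordinates left when $k_t=0$. The total is at most
\[
\sum_{t\ge0}\frac{2m2^{-t}}{K(3/4)^t}=\frac{6m}{K}.
\]

For compact $\U$, let $A_h\subseteq\U^{4K}$ be the set of tuples which $h$ exceeds in at most $6m/K$ coordinates. It is closed, because being exceeded in a given coordinate is an open condition. By the finite case, any finitely many of the sets $A_h$ have a common point. By compactness, all of them do.
\end{proof}

A single committee is not enough for a good plan. We use committees of geometrically increasing size, and we split the larger ones into larger batches because fewer coordinates need them.

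\begin{theorem}\label{thm:general}
Every nonempty compact set $\U\subset\R^m$ satisfies
\[
\beta(\U)\le8\lceil\sqrt m\,\rceil\log_2(16m).
\]
\end{theorem}
\begin{proof}
Let $s=\lceil\sqrt m\,\rceil$, and let $R\ge0$ be the smallest integer with $2^Rs\ge m$. Then $R\le1+\frac12\log_2m$. For $0\le r<R$, let $C_r$ be given by Lemma~\ref{lem:committee} with $K=2^rs$. Let $C_R$ consist of one maximizer of each coordinate, so that no scenario exceeds it. In all cases $|C_r|\le4\cdot2^rs$, and we split $C_r$ into at most $4s$ batches of size at most $2^r$. This gives $p\le4s(R+1)$.

Fix $h\in\U$. For each $j$, let $r(j)$ be the smallest $r$ such that $h$ does not exceed $C_r$ in coordinate $j$. All batches of $C_0$ together cover the coordinates with $r(j)=0$, at price at most $4s$. If $r(j)=r\ge1$, then $h$ exceeds $C_{r-1}$ in coordinate $j$. There are at most $6m/(2^{r-1}s)\le12s/2^r$ such coordinates, and each is covered by one batch of $C_r$, at price at most $2^r$. Hence $L\le4s+12sR$, and $p+L\le16s(R+1)\le8s\log_2(16m)$.
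\end{proof}

Theorems~\ref{thm:batch} and~\ref{thm:general} together give the following.

\begin{corollary}
For every compact $\U$, Problem~\eqref{eq:2RO} can be approximated within $O(\sigma\sqrt m\log m)$ with $O(\sqrt m\log m)$ calls to a $\sigma$-approximate oracle.
\end{corollary}

The plan depends only on $\U$ and can be reused for all $g$, $c$ and $d$. We make no claim about the time needed to compute it for general $\U$.

\subsection{Plans for Binary and Budgeted Sets}
For $0/1$ scenarios, a greedy rule replaces the committees and improves the logarithmic factor. Its analysis is close to that of the greedy algorithm for universal set cover in \citet{jia2005}.

\begin{proposition}\label{prop:binary}
If $\U\subseteq\{0,1\}^m$, then $\beta(\U)\le7\sqrt{m\log_2(2m)}$. A plan meeting this bound, and a cover of any given scenario, can be computed in polynomial time with at most $m+1$ linear optimizations over $\U$.
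\end{proposition}
\begin{proof}
The case $\U=\{0\}$ is trivial. Otherwise, repeatedly pick a scenario with the largest number of ones in coordinates not yet covered by earlier picks, until this number is zero. A pick has \emph{class} $r$ if it covers at least $2^r$ and fewer than $2^{r+1}$ new coordinates. There are at most $\Lambda=1+\lfloor\log_2m\rfloor$ classes. If class $r$ has $n_r$ picks, then $\sum_rn_r2^r\le m$.

Let $a=\sqrt{m/\Lambda}\ge1$. Split class $r$ into as few batches as possible of size at most $\lceil a/2^r\rceil$. Then $p\le\sum_r(n_r2^r/a+1)\le m/a+\Lambda$.

Fix a nonzero $h\in\U$. The classes with $2^r>a$ contain at most $m/a$ picks in total, and we use all their batches. Consider a class with $2^r\le a$. By the greedy choice of its first pick, fewer than $2^{r+1}$ ones of $h$ are first covered by this class. Each of them needs one batch of size at most $2a/2^r$, so the class contributes at most $4a$ to the price. The zero scenario is covered by any single batch. Hence $L\le m/a+4a\Lambda$, and $p+L\le6\sqrt{m\Lambda}+\Lambda\le7\sqrt{m\Lambda}$.
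\end{proof}

For an integer $\Gamma\in[m]$, the discrete and continuous budgeted sets are
\[
\U^{\mathrm d}_\Gamma=\Big\{h\in\{0,1\}^m:\sum_jh_j\le\Gamma\Big\},\qquad
\U^{\mathrm c}_\Gamma=\Big\{h\in[0,1]^m:\sum_jh_j\le\Gamma\Big\}.
\]
The value of $\beta$ is unchanged when each coordinate is transformed by a strictly increasing continuous map. Our bounds therefore also hold with arbitrary nominal values and positive deviations.

\begin{proposition}\label{prop:budget}
Both budgeted sets satisfy $\beta\le1+\lceil m/\Gamma\rceil$. If $\Gamma\le\sqrt m$, then
\[
\beta(\U^{\mathrm d}_\Gamma)\le3\lceil\sqrt m\,\rceil,\qquad
\beta(\U^{\mathrm c}_\Gamma)=O\Big(\sqrt{m\log(2m/\Gamma^2)}\Big).
\]
The corresponding plans and covers are explicit.
\end{proposition}
\begin{proof}
One batch of $\lceil m/\Gamma\rceil$ scenarios has the all-ones vector as its maximum. This gives the first bound.

Let $\Gamma\le\sqrt m$ and $s=\lceil\sqrt m\,\rceil$. In the discrete case, split $[m]$ into at most $s$ groups of size at most $s$. For each group take a batch of at most $\lceil s/\Gamma\rceil$ scenarios whose maximum is $1$ on that group. A scenario needs at most $\Gamma$ batches, so $L\le\Gamma\lceil s/\Gamma\rceil\le2s$.

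In the continuous case, let $R=\lceil\log_2(\sqrt m/\Gamma)\rceil$ and $a=\lceil\sqrt{m(R+1)}\,\rceil$. One scenario can take the value $2^{-r}$ on any set of at most $2^r\Gamma$ coordinates. Hence a \emph{base} batch of at most $s$ scenarios reaches $2^{-R}$ everywhere. Split $[m]$ into $\lceil m/a\rceil$ groups of size at most $a$. For each group and each $0\le r<R$, take a batch of at most $\lceil a/(2^r\Gamma)\rceil\le2a/(2^r\Gamma)$ scenarios reaching $2^{-r}$ on that group. Then $p\le1+R\lceil m/a\rceil\le3a$.

To cover $h$, use the base batch and one further batch for each coordinate with $2^{-r-1}<h_j\le2^{-r}$ for some $r<R$. This batch has size at most $4ah_j/\Gamma$. Summing over $j$ gives $L\le s+4a\le5a$.
\end{proof}

\section{Lower Bounds}
We now show that adaptivity, randomization and other cost vectors cannot improve on the best plan by more than a factor of two. Afterwards we show that the plans of the previous section are optimal up to constants.

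\subsection{Optimality of Batching for Every Uncertainty Set}
We grant the algorithm slightly more than an oracle for \eqref{eq:D}. A \emph{query} is either an exact solution of \eqref{eq:D}, for arbitrary real $\tilde c,\tilde d,\tilde h$ and with ties broken lexicographically, or an evaluation of $g$ at a point.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\U\subset\R^m$ consist of $N$ scenarios, let $\eta\in(0,1]$, let $T\ge1$ be an integer, and let
\[
n\ge C_0\,\eta^{-2}m^4\big(\log T+m\log(2N)\big)^2.
\]
For every randomized algorithm making at most $T$ queries there is a feasible instance of \eqref{eq:2RO}, with all costs equal to one, on which the output $x$ satisfies
\[
f(x)\ge\Big(\frac{\beta(\U)}2-\eta\Big)f^*
\]
with probability at least $9/10$. The same holds for every compact $\U$, with $N$ replaced by a constant depending only on $\U$.
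\end{theorem}

The instance hides one good first-stage solution among many decoys. Each decoy serves a single batch, and only if the recourse for the entire batch is bought. We encode solutions by the polynomial designs of \citet{nisan1994}. The probability of finding the good solution is bounded by the symmetry argument behind the sampling lemma of \citet{gartner2001}.

\begin{proof}
Let $\U$ be finite. Let $\mathcal B$ be the family of batches with at most $m$ elements, so $|\mathcal B|\le N^m$. Put
\[
W=30\,TmN^m,\qquad Z=(m+1)WN^m,\qquad D=\lceil\log_2(30Z^2)\rceil,
\]
and let $q$ be a prime between $\lceil m^2D/\eta\rceil$ and twice this number. Since $D=O(\log T+m\log(2N))$, we have $q^2\le n$ for a suitable $C_0$.

\emph{Words.} We view $x$ and $y$ as subsets of $[n]$ and identify $\mathbb F_q^2$ with a part of $[n]$. A \emph{word} is the graph of a polynomial over $\mathbb F_q$ of degree less than $D$. There are $q^D\ge30Z^2$ words. Each has $q$ elements, and two distinct words share fewer than $D$. Since $\binom{m+1}2D\le\eta q$, a set $S$ containing $k$ distinct words satisfies
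\begin{equation}\label{eq:words}
|S|\ge q\big(\min\{k,m+1\}-\eta\big).
\end{equation}

\emph{Rules.} A \emph{rule of type} $B\in\mathcal B$ consists of a word $u$, its \emph{key}, and a word $v_h$ for each $h\in B$, its \emph{tokens}. It \emph{fires} at $(x,y)$ if $u\subseteq x$ and $v_h\subseteq y$ for all $h\in B$. Fix a vector $b$ that is strictly smaller than every scenario in every coordinate. For a collection $\cR$ of rules, let $g_\cR(x,y)$ be the componentwise maximum of $b$ and of the vectors $\bigvee B$, where $B$ ranges over the types of the rules that fire. This function is nondecreasing.

Let $\cR_0$ contain $W$ rules of each type, with all words independent and uniform. Draw further independent uniform words $u^*$ and $v^*_h$ for $h\in\U$. We define two kinds of extensions of $\cR_0$:
\begin{itemize}
\item $\cR_1$ adds, for each $h\in\U$, the rule of type $\{h\}$ with key $u^*$ and token $v_h^*$;
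\item $\cR_B$, for $B\in\mathcal B$, adds the single rule of type $B$ with key $u^*$ and tokens $(v_h^*)_{h\in B}$.
\end{itemize}
Write $g_0,g_1,g_B$ for the corresponding functions. They satisfy $g_0\le g_B\le g_1$. Our random instance is $g_1$. It has $f^*\le2q$, by the choice $x=u^*$ and $y=v^*_h$.

Fix the random bits of the algorithm. We let the answer to a query be either ``infeasible'' or a point together with the value of $g$ there. The point is the optimal solution or the point to be evaluated. We use the following observation repeatedly.
\begin{quote}
$(*)$ Let $g'\le g$. If the answer for $g$ is ``infeasible'', or is a point at which $g'=g$, then the answer for $g'$ is the same.
\end{quote}
Indeed, the feasible set for $g'$ is a subset of that for $g$, and it still contains the returned solution, if there is one.

\emph{Step 1: if the runs on $g_0$ and $g_1$ differ, then so do the runs on $g_0$ and $g_B$ for some $B\in\mathcal B$.}
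Consider the first query with different answers. By $(*)$, the answer for $g_1$ is a point $(x,y)$ with $g_0(x,y)\ne g_1(x,y)$. For each coordinate in which these vectors differ, choose a scenario whose added rule fires and attains $g_1(x,y)$ in that coordinate. The chosen scenarios form a batch $B\in\mathcal B$ with $g_B(x,y)=g_1(x,y)$. At all points in earlier answers we have $g_0=g_1$, and hence $g_B=g_1$. By $(*)$, the run on $g_B$ agrees with the run on $g_1$ up to and including this query. It therefore differs from the run on $g_0$.

\emph{Step 2: for fixed $B$, the runs on $g_0$ and $g_B$ differ with probability at most $Tm/(W+1)$.}
For each point in an answer of the run on $g_B$, mark at most $m$ rules of $\cR_B$ that determine the value of $g_B$ there. By $(*)$, deleting an unmarked rule does not change the run. So at most $Tm$ rules have the property that their deletion changes the run. The $W+1$ rules of type $B$ in $\cR_B$ are independent and identically distributed, and the run does not depend on their order. Hence the added rule has this property with probability at most $Tm/(W+1)$.

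By Steps 1 and 2, the runs on $g_0$ and $g_1$ differ with probability at most $N^mTm/(W+1)\le1/30$.

\emph{Step 3: the output is expensive.}
Let $x$ be the output of the run on $g_0$, which is independent of $u^*$. At most $Z$ words are drawn for $\cR_0$, so two of them coincide with probability at most $Z^2/q^D\le1/30$. The event that $x$ contains at most $m$ words, one of which is $u^*$, has probability at most $m/q^D\le1/30$. With probability at least $9/10$, neither event occurs and $x$ is also the output on $g_1$. We show that then
\begin{equation}\label{eq:expensive}
f(x)\ge q\big(\beta(\U)-2\eta\big).
\end{equation}

If $x$ contains more than $m$ words, this follows from \eqref{eq:words} and $\beta(\U)\le m+1$. Otherwise $u^*\not\subseteq x$. The only rules that can fire are then the rules of $\cR_0$ whose keys lie in $x$. There are $p\le m$ of them, with types $B_1,\dots,B_p$, and $|x|\ge q(p-\eta)$.

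We may assume $f(x)<\infty$. If $y$ is a feasible recourse for $h$, then the rules firing at $(x,y)$ form an index set $I$ that covers $h$, because $b$ is strictly below $h$. Thus $B_1,\dots,B_p$ is a plan; let $L$ be its load. The set $y$ contains $\sum_{i\in I}|B_i|$ distinct tokens. For some scenario this number is at least $L$, whatever feasible recourse is chosen. By \eqref{eq:words},
\[
f(x)\ge q(p-\eta)+q\big(\min\{L,m+1\}-\eta\big)\ge q\big(\min\{p+L,m+1\}-2\eta\big),
\]
which implies \eqref{eq:expensive}. Together with $f^*\le2q$, this gives the claimed ratio on the random instance. Averaging over the random bits gives a fixed instance.

\emph{Compact sets.} Let $\U_\delta$ be the finite set obtained by rounding every scenario up to the grid $\delta\mathbb Z^m$. If we run the construction for $\U_\delta$ with $b\in\delta\mathbb Z^m$, then $g$ takes values in this grid. The instances for $\U$ and $\U_\delta$ then have the same objective function. It remains to find $\delta>0$ with $\beta(\U_\delta)\ge\beta(\U)$.

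Suppose there is none. For a sequence $\delta\to0$, take plans for $\U_\delta$ with $p+L\le\beta(\U)-1$, and discard batches of size larger than $L$. Along a subsequence, $p$, $L$ and the batch sizes are constant, and every member of every batch converges to a point of $\U$. For each $h\in\U$, some index set $I$ of price at most $L$ covers the rounding of $h$ infinitely often. Passing to the limit shows that $I$ covers $h$. The limiting batches thus form a plan for $\U$ with $p$ batches and load at most $L$, contradicting the definition of $\beta(\U)$.
\end{proof}

Two consequences follow. The first includes a characterization of exact solvability.

\begin{corollary}\label{cor:threshold}
Fix a compact set $\U$ and a number $\alpha<\beta(\U)/2$. Every algorithm with ratio $\alpha$ and success probability at least $1/2$ needs $\exp(\Omega(\sqrt n))$ queries, where the constant depends on $\U$ and $\alpha$. In particular, \eqref{eq:2RO} can be solved exactly with polynomially many queries if and only if $\U$ has a componentwise greatest element.
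\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\eta<\beta(\U)/2-\alpha$. If $\U$ has a greatest element, then $\beta(\U)=2$ and Algorithm~\ref{alg:batch} is exact. Otherwise $\beta(\U)\ge3$, which excludes every fixed ratio below $3/2$.
\end{proof}

\begin{corollary}\label{cor:nonmonotone}
Fix a compact set $\U$ without a greatest element. Suppose that \eqref{eq:2RO} and \eqref{eq:D} also contain a certain constraint $\sum_ix_i+\sum_iy_i\le k$, with $k$ part of the input. Then finding a feasible first-stage solution of a feasible instance with probability at least $1/2$ needs $\exp(\Omega(\sqrt n))$ queries.
\end{corollary}
\begin{proof}
Use the construction above with $\eta=1/4$ and $k=2q$. The solution $u^*$ stays feasible. Observation $(*)$, and hence Steps 1 and 2, remain valid on the restricted domain. By \eqref{eq:expensive} and $\beta(\U)\ge3$, with probability at least $9/10$ the output has a scenario in which $g(x,y)\ge h$ forces $|x|+|y|\ge5q/2>k$.
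\end{proof}

\subsection{Tightness of the Plans}
All our lower bounds on $\beta$ come from one lemma. It tests a plan with random requirements at several levels, and shows that a batch is useful at only few levels at once.

\begin{lemma}\label{lem:levels}
Let $k_1,\dots,k_\Lambda$ be positive integers with $k_{r+1}\ge2k_r$. Let $G_r\subseteq[m]$ be nonempty sets, $\ell_r$ real numbers and $w>0$, such that
\[
|\{j\in G_r:h_j\ge\ell_r\}|\le\frac{k_r}{w}\,|G_r|\qquad\text{for all }h\in\U,\ r\in[\Lambda].
\]
Say that $h$ \emph{meets} $S_r\subseteq G_r$ if $h_j\ge\ell_r$ for all $j\in S_r$. Let $0<a\le w/k_\Lambda$, and consider a plan with $p$ batches and load $L$.
\begin{enumerate}
\item[(i)] If, for all sets $S_r\subseteq G_r$ with $|S_r|\le k_r$, one scenario meets $S_1,\dots,S_\Lambda$ simultaneously, then $\Lambda\le8L/a+40pa/w$.
\item[(ii)] If each such $S_r$ is met by some scenario, then $\Lambda\le8\Lambda L/a+40pa/w$.
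\end{enumerate}
\end{lemma}
\begin{proof}
For each $r$, draw $k_r$ coordinates independently and uniformly from $G_r$, and let $S_r$ be the set drawn. Fix a batch $B$ of size $\rho$. Let $Y_r$ count the draws $j$ at level $r$ with $(\bigvee B)_j\ge\ell_r$. It is binomial with mean at most $\mu_r:=\rho k_r^2/w$. For $t\ge0$,
\[
\E(Y_r-t)^+\le2^{-t}\,\E\big[Y_r2^{Y_r}\big]\le2\mu_re^{\mu_r}2^{-t}.
\]
Put $z_r=\rho k_r/a$. Let $s_r=\sqrt{z_r}$ if $z_r\ge1$ and $s_r=0$ otherwise, and set $t_r=2\mu_r+s_r$. The numbers $z_r$ at least double with $r$, so $\sum_{z_r<1}z_r\le2$ and $\sum_{z_r\ge1}z_r^{-1/2}\le3.5$. Using $e\le4$ and $z2^{-\sqrt z}\le5z^{-1/2}$, we obtain
\begin{align*}
\sum_r\frac{\E(Y_r-t_r)^+}{k_r}&\le\frac{2a}{w}\sum_rz_r2^{-s_r}\le\frac{2a}w\,(2+17.5)\le\frac{40a}{w},\\
\sum_r\frac{t_r}{k_r}&\le\frac{4\rho k_\Lambda}{w}+\frac\rho a\sum_{z_r\ge1}z_r^{-1/2}\le\frac{8\rho}{a}.
\end{align*}
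Write $Y_{ir}$ and $t_{ir}$ for these quantities for the batch $B_i$. By the first inequality, we can fix an outcome of the draws with
\[
\sum_{i=1}^p\sum_r\frac{(Y_{ir}-t_{ir})^+}{k_r}\le\frac{40pa}{w}.
\]
In case (i), let $I$ cover a scenario meeting all $S_r$, at price at most $L$. Every draw is counted by some batch in $I$. Therefore
\[
\Lambda\le\sum_{i\in I}\sum_r\frac{Y_{ir}}{k_r}\le\sum_{i\in I}\frac{8|B_i|}{a}+\frac{40pa}w\le\frac{8L}a+\frac{40pa}{w}.
\]
In case (ii), the same argument for a single level gives $1\le8L/a+\sum_i(Y_{ir}-t_{ir})^+/k_r$. Summing over $r$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:tight}
The following statements hold with absolute constants.
\begin{enumerate}
\item[(a)] The polytope $\U=\{h\ge0:\ \sum_{j\in S}h_j\le\sqrt{|S|}\text{ for all }S\subseteq[m]\}$ satisfies $\beta(\U)=\Omega(\sqrt m\log m)$.
\item[(b)] There are sets $\U\subseteq\{0,1\}^m$ with $\beta(\U)=\Omega(\sqrt{m\log m})$.
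\item[(c)] If $\Gamma\ge\sqrt m$, both budgeted sets satisfy $\beta=\Omega(m/\Gamma)$. If $\Gamma\le\sqrt m$, then $\beta(\U_\Gamma^{\mathrm d})=\Omega(\sqrt m)$ and $\beta(\U_\Gamma^{\mathrm c})=\Omega\big(\sqrt{m\log(2m/\Gamma^2)}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $k_\Lambda\le\sqrt w$, then Lemma~\ref{lem:levels}(i) with $a=\sqrt w$ gives
\begin{equation}\label{eq:sumbound}
\beta(\U)\ge\Lambda\sqrt w/40.
\end{equation}
In (a) and (b) we may assume $m\ge16$.

(a) Take $G_r=[m]$, $k_r=2^{r-1}$, $\ell_r=(8k_r)^{-1/2}$, $w=m/8$ and $\Lambda=1+\lfloor\frac12\log_2w\rfloor$. If a scenario has $k$ coordinates of value at least $\ell_r$, then $k\ell_r\le\sqrt k$, so $k\le8k_r$ as required. Given $S_1,\dots,S_\Lambda$, order the coordinates so that $S_1$ comes first, then $S_2\setminus S_1$, and so on. Give the $i$-th coordinate the value $1/(2\sqrt i)$. This vector lies in $\U$. It meets every $S_r$, because the elements of $S_r$ have positions below $2k_r$. Now apply \eqref{eq:sumbound}.

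(b) Let $\Lambda=\lfloor\frac14\log_2m\rfloor$, $w=\lfloor m/\Lambda\rfloor$, $k_r=2^{r-1}$ and $\ell_r=1$. Choose disjoint sets $G_r$ of size $w$, and let $\U$ consist of all $0/1$ vectors with at most $k_r$ ones in $G_r$ for each $r$. Since $k_\Lambda\le m^{1/4}/2\le\sqrt w$, the bound \eqref{eq:sumbound} applies.

(c) For either budgeted set, take $\Lambda=1$, $G_1=[m]$, $k_1=\Gamma$, $\ell_1=1$, $w=m$ and $a=\min\{\sqrt m,m/\Gamma\}$. Lemma~\ref{lem:levels} gives $1\le8L/a+40pa/m\le40(p+L)/a$, so $\beta\ge a/40$.

For the continuous set with $\tau:=\sqrt m/\Gamma\ge1$, take $\Lambda=1+\lfloor\frac12\log_2\tau\rfloor$, $G_r=[m]$, $k_r=2^{r-1}\Gamma$, $\ell_r=2^{1-r}$, $w=m$ and $a=\sqrt{m\Lambda}$. We have $k_\Lambda\le\sqrt{m/\tau}$ and $\Lambda\le\tau$, so $a\le w/k_\Lambda$. Lemma~\ref{lem:levels}(ii) gives $\Lambda\le(8L+40p)\Lambda/a$. Hence $\beta\ge\sqrt{m\Lambda}/40$, and $\Lambda=\Theta(\log(2m/\Gamma^2))$.
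\end{proof}

Theorems~\ref{thm:batch}, \ref{thm:general} and~\ref{thm:tight}, Propositions~\ref{prop:binary} and~\ref{prop:budget}, and Corollary~\ref{cor:threshold} together prove all entries of Table~\ref{tab:overview}.

\section{Conclusion}
For two-stage binary problems with uncertain covering constraints, the power of a deterministic solver is described, up to a factor of two, by one parameter of the uncertainty set. A short list of independent oracle calls achieves the ratio $\beta(\U)-1=O(\sqrt m\log m)$, and polynomially many calls cannot achieve a fixed ratio below $\beta(\U)/2$. The lower bound uses binary variables and a general monotone function $g$. It does not exclude better ratios for a specific problem whose description is available, or for convex problems.

Three questions remain open. The first is the exact threshold between $\beta(\U)/2$ and $\beta(\U)-1$. The second is how well an optimal plan can be approximated in polynomial time for a given $\U$. The third is how the threshold improves when the oracle can solve master problems with several scenarios, as in column-and-constraint generation.

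\end{document}
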